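# Greedy Selection Slows Two-Point Momentum Oracles to the Worst-Case Rate $N^{-3/2}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Greenstein and Hallak obtain directional stationarity by choosing greedily between the step of a base method and a random exploration step. They prove that several base methods keep their rates, and leave accelerated methods open. We show that acceleration can be lost, and we determine by how much.

Consider oracles that extrapolate from the last two accepted iterates, with any coefficient in $[0,1]$, and then take a gradient step of size $1/L$. For every horizon $N$, we construct an $L$-smooth convex function on $\mathbb R^2$ on which the augmented method has error $\Omega(LR^2N^{-3/2})$. Here $R$ is the initial distance to the minimizer, and the constant depends only on the ratio of the exploration penalty $\gamma$ to $L$. The bound holds for all coefficients and all outcomes of the exploration.

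A capped restart rule attains this order: surely when $\gamma\ge16L$, and asymptotically almost surely for every $\gamma$ when the sampled step length has bounded density. The same examples show that the standard function and gradient restart heuristics do not retain the $O(N^{-2})$ bound, and can need $\Omega(\kappa^{2/3})$ iterations at condition number $\kappa$.

## 1 Introduction

### 1.1 Problem formulation

We study
$$\min_{x\in\mathbb R^n}h(x),$$
where $h$ is convex, has an $L$-Lipschitz gradient, and has a minimizer $x^*$. Write
$$h^*:=h(x^*),\qquad R:=\|x^0-x^*\|,\qquad x^+:=x-\nabla h(x)/L .$$

In the scheme of Greenstein and Hallak [1, Algorithm 2], an oracle proposes a point $z^{k+1}$, and an exploration step proposes a point $y^{k+1}$. Either $y^{k+1}=x^k$, or $y^{k+1}$ is a sampled point that passes the test
$$h(y^{k+1})+\tfrac\gamma2\|y^{k+1}-x^k\|^2<h(x^k).\tag{E}$$
The next iterate is chosen greedily:
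$$x^{k+1}\in\arg\min\{h(u):u\in\{y^{k+1},z^{k+1}\}\}.\tag{G}$$
We call this the *augmented method*. Its objective values are nonincreasing.

The rate transfer theorems of [1] are verified for oracles whose descent inequalities hold at arbitrary points. Appendix C.1 of [1] names FISTA as the main method outside their reach, and does not decide whether its rate is lost. We answer this question for the following class.

**Definition 1.1 (Two-point momentum oracle).** With $x^{-1}:=x^0$, such an oracle returns
$$z^{k+1}=\big(x^k+\beta_k(x^k-x^{k-1})\big)^+,\qquad\beta_k\in[0,1].$$
The coefficient $\beta_k$ may be random, adaptive, or chosen with complete knowledge of $h$. A step with $x^{k+1}=z^{k+1}$ is a *momentum step*.

Nesterov's method [2] and FISTA [3] belong to this class. They use $\beta_k=\bar\beta_k$, where
$$t_0=1,\qquad t_j=\tfrac12\Big(1+\sqrt{1+4t_{j-1}^2}\Big),\qquad\bar\beta_0=0,\qquad\bar\beta_j=\frac{t_{j-1}-1}{t_j}.\tag{1}$$
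Without (G), they satisfy $h(x^N)-h^*\le2LR^2/(N+1)^2$.

**Main contributions.**

- **Loss of acceleration.** For fixed $\gamma/L$, every two-point momentum oracle has worst-case error $\Omega(LR^2N^{-3/2})$ under (G), already in the plane (Theorem 4.1).
- **Sharpness.** A capped restart oracle in the same class attains $O(LR^2N^{-3/2})$ when $\gamma\ge16L$. For every $\gamma$, it attains $O(N^{-3/2})$ almost surely if the sampled step length has bounded density (Theorem 5.2).
- **Adaptive restart.** The lower bound also holds, with no exploration, for both restart heuristics of O'Donoghue and Candès with step size $1/L$ (Theorem 5.1).

### 1.2 Mathematical preliminaries

Dividing $h$ and $\gamma$ by $L$ does not change the iterates, so all proofs take $L=1$.

We use standard facts on Moreau envelopes [4, Chapters 12–18]. For a closed proper convex function $F$ and $\lambda>0$,
$$F_\lambda(x):=\min_u\Big\{F(u)+\tfrac1{2\lambda}\|u-x\|^2\Big\}=\max_p\Big\{\langle p,x\rangle-F^*(p)-\tfrac\lambda2\|p\|^2\Big\}.\tag{2}$$
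The maximizer is $p=\nabla F_\lambda(x)$, and it satisfies $p\in\partial F(x-\lambda p)$. The functions $F$ and $F_\lambda$ have the same minimizers and the same minimum value.

A convex function $h$ is $1$-smooth if and only if $h=F_1$ for some such $F$. In that case
$$\nabla h(x)\in\partial F(x^+),\qquad F(x^+)=h(x)-\tfrac12\|\nabla h(x)\|^2.\tag{3}$$
Moreover, for every $g\in\partial F(x)$,
$$F(x)-\tfrac12\|g\|^2\le h(x)\le F(x),\qquad\|\nabla h(x)\|\le\|g\|.\tag{4}$$
The first part of (4) follows from (2) with $p=g$ and $u=x$. The second follows from monotonicity of $\partial F$ at $x$ and $x^+$.

## 2 Related Work

**Exploration and greedy selection.** The augmented method comes from [1], and its exploration step is reused in [5]. Pepa et al. [6] give an example in which a greedy choice between two update rules with memory is worse after two steps. Our concern is the worst-case exponent.

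**Adaptive restart.** O'Donoghue and Candès [7] discard the momentum when the objective increases, or when the step makes an acute angle with the gradient. Their analysis concerns quadratics. Giselsson and Boyd [8] retain the $O(N^{-2})$ bound with modified restart conditions.

Closest to our work, Moursi, Pavlovic and Vavasis [9] prove that gradient restart retains this bound in dimension one. Theorem 5.1 shows that their result does not extend to dimension two. We know of no earlier polynomial separation between these heuristics and the unrestarted method.

**Monotone acceleration.** Nesterov's general scheme [10, Section 2.2] and MFISTA [11] can be monotone and still achieve $O(N^{-2})$. They carry an auxiliary vector, which places them outside Definition 1.1.

**Lower bounds for restricted methods.** Goujaud, Taylor and Dieuleveut [12] use planar cycles to rule out acceleration of the heavy-ball method. Ma and Chen [13] bound the acceleration obtainable from step sizes alone. Smoothing a nonsmooth hard instance by infimal convolution is a standard device [14]. Our upper bound adapts the potential argument of [3], read through (3) as an argument about the accelerated proximal point method [15].

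| Method | Momentum built from | Worst-case error divided by $LR^2$ |
|---|---|---|
| FISTA alone [3] | last two iterates | $O(N^{-2})$ |
| Gradient restart, $n=1$ [9] | last two iterates | $O(N^{-2})$ |
| MFISTA [11], also under (G) | iterates and rejected proposal | $O(N^{-2})$ |
| Function or gradient restart, $n=2$ (this work) | last two iterates | $\Omega(N^{-3/2})$ |
| Best two-point oracle under (G), $n=2$, $\gamma\ge16L$ (this work) | last two iterates | $\Theta(N^{-3/2})$ |

## 3 The Hard Instance

The instance is a long horizontal strip that slopes toward the minimizer. A weak vertical force points down and up in alternate zones, and a thin, steep ramp lines the top edge.

An iterate that keeps its momentum through two consecutive zones is first pressed to the bottom edge and then thrown onto the ramp, where the objective increases. A single coefficient multiplies both components of the velocity. The oracle therefore cannot soften the impact without giving up horizontal speed.

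Let $m$ be a large integer, and set
$$V=5000m,\qquad J=810m,\qquad\ell=200mV,\qquad\Lambda=m^3/10,$$
$$b=2000/\sqrt m,\qquad B=bm/4,\qquad W=400bm^2,\qquad H=W+2B.$$
Here $V$ is the critical speed, $\ell$ is the spacing of the zones, and $\Lambda$ is the distance to be covered. The strip has height $H$, and the ramp starts at height $W$ with slope $B$. Note that $H\le401bm^2$ and $B^2=250000m$.

For $x=(s,u)\in\mathbb R^2$, define
$$S(x):=\max_{i\in\mathbb Z}\Big\{\frac{s^2-(s-i\ell)^2}{2\Lambda}+2(-1)^ibu\Big\}+\frac{\|x\|^2}{2\Lambda},$$
$$F(x):=\begin{cases}S(x)+B\max\{u-W,0\},&0\le u\le H,\\+\infty,&\text{otherwise.}\end{cases}$$
Each expression inside the maximum over $i$ is affine in $x$, and the maximum is locally finite. Hence $F$ is closed and convex. The objective and initial point are
$$h:=F_1,\qquad x^0:=(-\Lambda,0).$$
*Zone $i$* is the set of points with $|s-i\ell|\le\ell/2-mV/4$.

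**Lemma 3.1 (Proof in Appendix A).** For all sufficiently large $m$, the following hold.

1. The function $h$ is $1$-smooth and $(\Lambda+1)^{-1}$-strongly convex, with minimum $h(0)=0$. Moreover, $h(x^0)\le F(x^0)\le\Lambda$.
2. On the convex set $\mathcal K:=\{h\le\Lambda\}$, every subgradient of $S$ has norm at most $3$.
3. On the strip $0\le u\le H$, the second component of every subgradient of $S$ lies in $[-3b,3b]$. It is at least $b$ in even zones and at most $-b$ in odd zones.

## 4 Lower Bound Analysis

**Theorem 4.1 (Loss of acceleration).** Let $L,\gamma>0$. There are $c,\kappa_0>0$, depending only on $\gamma/L$, with the following property.

For every $\kappa\ge\kappa_0$ and $R>0$, there are an $L$-smooth, $(L/\kappa)$-strongly convex function $h:\mathbb R^2\to\mathbb R$ and a point $x^0$ at distance $R$ from its minimizer such that every realization of the augmented method, with every two-point momentum oracle, satisfies
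$$\|x^k-x^*\|\ge\frac R2,\qquad h(x^k)-h^*\ge\max\Big\{\frac{LR^2}{8\kappa},\ \frac{h(x^0)-h^*}9\Big\}\qquad\text{for all }k\le c\,\kappa^{2/3}.\tag{5}$$
In particular, for every $N\ge1$, one such function has
$$h(x^N)-h^*\ge c'LR^2N^{-3/2},$$
where $c'>0$ depends only on $\gamma/L$.

**Remark 4.1 (The sampler is irrelevant).** The proof uses exploration only through (E). It therefore covers adaptive samplers, any number of samples per iteration, and the absence of exploration. The objective satisfies Assumptions A1 and A2 of [1] and has bounded level sets.

The proof establishes a speed limit. Horizontal speed grows by at most $3$ per momentum step, so passing from speed $V$ to speed $2V$ takes a long stretch of fast steps. The next lemma shows that such a stretch contains an ascent, which (G) forbids. Covering a distance of order $m^3$ at a speed of order $m$ then takes order $m^2$ iterations.

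Write $x^k=(s_k,u_k)$ and $x^k-x^{k-1}=(a_k,v_k)$. By (3), a momentum step satisfies
$$x^{k+1}-x^k=\beta_k(x^k-x^{k-1})-g,\qquad g\in\partial F(x^{k+1}).\tag{6}$$
The ramp and the strip constraint contribute only to the second component of $g$. If $x^{k+1}\in\mathcal K$, it follows that
$$a_{k+1}\le\beta_ka_k+3.\tag{7}$$

**Lemma 4.2 (Fast stretches contain an ascent; proof in Appendix A).** Let $m$ be sufficiently large. After a shift of indices, suppose that $x^1,\dots,x^J\in\mathcal K$ are produced by momentum steps, and that $a_0\le V<a_k$ for $1\le k\le J$. Then $\beta_k\ge1/2$ for $1\le k<J$. Moreover, for some $k$ with $1\le k\le J-2$,
$$h(x^{k+1})>h(x^k)\qquad\text{and}\qquad F(x^{k+1})>F(x^k).$$

*Proof of Theorem 4.1.* Take $L=1$ and the instance of Section 3. Set
$$c:=\min\{\gamma^2,\ 5\cdot10^{-6}\},\qquad K:=\lfloor cm^2\rfloor.$$
By (G), all iterates lie in $\mathcal K$.

*(i) Exploration steps are short.* Among the first $K$ steps, consider a maximal block of consecutive steps that are not momentum steps. Let their lengths be $d_j\ge0$, and let the block lead from $x$ to $x'$.

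The point $x$ is either $x^0$ or an oracle output, so it lies in the strip. Hence $h(x)\le F(x)\le S(x)+2B^2$. Since $F\ge S$, inequality (4) applied to $S$ gives $h(x')\ge S(x')-9/2$. By (E) and Lemma 3.1,
$$\frac\gamma2\sum_jd_j^2\le h(x)-h(x')\le3\sum_jd_j+2B^2+\frac92.$$
Using $3d\le\gamma d^2/4+9/\gamma$, we obtain
$$\sum_jd_j^2\le\frac4\gamma\Big(2B^2+\frac92+\frac{9K}\gamma\Big)\le36m^2+\frac{2\cdot10^6m+18}\gamma\le V^2$$
once $m$ is large in terms of $\gamma$. Thus, for $k\le K$, every step with $a_k>V$ is a momentum step.

*(ii) The speed limit.* Suppose that $a_k>2V$ for some $k\le K$. Let $k_0<k$ be the last index with $a_{k_0}\le V$, which exists because $a_0=0$.

All steps from $k_0$ to $k$ are momentum steps, so (7) gives $k-k_0>V/3>J$. Lemma 4.2 then yields an increase of $h$, contrary to (G). Hence $a_k\le2V$ for all $k\le K$.

*(iii) Conclusion.* For $k\le K$,
$$s_k\le-\Lambda+2VK\le-\Lambda/2.$$
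So $\|x^k\|\ge\Lambda/2$, and strong convexity gives
$$h(x^k)\ge\frac{\Lambda^2}{8(\Lambda+1)}\ge\frac\Lambda9\ge\frac{h(x^0)}9.$$

Given a large $\kappa$, choose the largest $m$ with $\Lambda+1\le\kappa$. Then $m\ge\kappa^{1/3}$, which proves (5) for $R=\Lambda$. The rescaling $h\mapsto\sigma^2h(\cdot/\sigma)$ preserves smoothness, strong convexity, (E), (G) and Definition 1.1, and it yields every $R$.

For the last assertion, take $\kappa=\max\{\kappa_0,(N/c)^{3/2}\}$. ∎

## 5 Oracle Instantiations

### 5.1 FISTA and adaptive restart

With $\beta_k=\bar\beta_k$, Theorem 4.1 shows that augmentation does not preserve the rate of FISTA. Resetting its counter after a rejected proposal does not restore that rate.

The heuristics of [7] use no exploration and may keep an ascent step. The *function scheme* sets $\beta_{k+1}=0$ whenever $h(x^{k+1})>h(x^k)$. The *gradient scheme* does so whenever
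$$\big\langle\nabla h\big(x^k+\beta_k(x^k-x^{k-1})\big),\ x^{k+1}-x^k\big\rangle>0.$$

**Theorem 5.1 (Adaptive restart).** Take the instances of Theorem 4.1 for $\gamma=L$. Every sequence of momentum steps that obeys the function scheme, or the gradient scheme, satisfies (5). Both schemes therefore have worst-case error $\Omega(LR^2N^{-3/2})$ on $\mathbb R^2$.

*Proof.* Let $d^k:=x^k-x^{k-1}$. By (6),
$$F(x^{k+1})-F(x^k)\le\langle g,d^{k+1}\rangle=\langle\beta_kd^k-d^{k+1},d^{k+1}\rangle\le\tfrac12\|d^k\|^2-\tfrac12\|d^{k+1}\|^2.$$
Summing gives $h(x^k)\le F(x^k)\le F(x^0)\le\Lambda$, so all iterates lie in $\mathcal K$.

The ascent step in Lemma 4.2 triggers the function scheme. By the first inequality above, it also triggers the gradient scheme. In either case $\beta_{k+1}=0$, whereas the lemma gives $\beta_{k+1}\ge1/2$. So no stretch as in Lemma 4.2 occurs, and parts (ii) and (iii) of the preceding proof apply. ∎

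### 5.2 A capped restart oracle

The lower bound is attained by restarting FISTA when a decrease test fails, and also after order $\sqrt k$ consecutive steps. Divide the iterations into epochs $e=1,2,\dots$. Epoch $e$ has cap $\tau=2^e$ and lasts $4000\tau^2$ iterations. Set $\bar\beta_{-1}:=0$.

> **Algorithm 1: Capped restart oracle at iteration $k$, with counter $j$**
>
> 1. If $k=0$ or $x^k\ne z^k$, set $j\leftarrow-1$. Otherwise, if $j=\tau$ or iteration $k$ opens an epoch, set $j\leftarrow0$.
> 2. Set $z\leftarrow\big(x^k+\bar\beta_j(x^k-x^{k-1})\big)^+$.
> 3. If $h(z)>h(x^k)-\|\nabla h(x^k)\|^2/(8L)$, the test *fails*: set $j\leftarrow0$ and $z\leftarrow(x^k)^+$.
> 4. Set $j\leftarrow j+1$ and return $z^{k+1}:=z$.

This is a two-point momentum oracle, and it uses at most two gradients and two function values per call. The test cannot fail for $j\le1$, because then $\bar\beta_j=0$.

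**Theorem 5.2 (Matching rate; proof in Appendix B).** Let $h$ be convex and $L$-smooth on $\mathbb R^n$, with a minimizer. Run the augmented method with Algorithm 1.

1. If $\gamma\ge16L$, every realization satisfies $h(x^N)-h^*\le CLR^2N^{-3/2}$ for all $N\ge1$, where $C$ is an absolute constant.
2. Let $\gamma>0$ be arbitrary. Suppose that, as in [1], one exploration step is sampled per iteration, with length drawn independently of the past from a fixed distribution. If this distribution has bounded density, then $\sup_NN^{3/2}\big(h(x^N)-h^*\big)<\infty$ almost surely.

In part 1, exploration never improves on the oracle. Part 2 covers the regime in which it can.

The proof shows that failed tests cannot waste much time. Write $h=F_1$, and consider the gap $P:=F-F_\lambda$ with $\lambda=\tau^2$. A run of FISTA that reaches the cap lowers $F$ by a constant fraction of $P$. A run that ends in a failed test lowers $P$ itself, in proportion to the length of the run.

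**Lemma 5.3 (One run; proof in Appendix B).** Let $L=1$ and $\lambda=\tau^2$. Let $x_{-1}=x_0\in\operatorname{dom}F$ and $x_{j+1}=\big(x_j+\bar\beta_j(x_j-x_{j-1})\big)^+$.

1. For $j\le\tau$, we have $F(x_j)\le F(x_0)$, $P(x_j)\le P(x_0)$ and $\|x_j-x^*\|\le\|x_0-x^*\|$.
2. $F(x_\tau)\le F(x_0)-P(x_0)/4$.
3. If $2\le j<\tau$ and $h(x_{j+1})>h(x_j)-\|\nabla h(x_j)\|^2/8$, then
$$P(x_j)\le\Big(1-\frac j{602\lambda}\Big)P(x_0).$$

**Remark 5.1 (Strong convexity).** If $h$ is $(L/\kappa)$-strongly convex, then $LR^2\le2\kappa(h(x^0)-h^*)$. For $\gamma\ge16L$, Algorithm 1 therefore reduces the error tenfold in $O(\kappa^{2/3})$ iterations. So the exponent $2/3$ in (5) is also sharp.

### 5.3 Keeping the rejected proposal

It is asked in [1] whether MFISTA admits the exploration point as a further candidate. It does, by the usual argument [10, 11]. We include that argument to show that the restriction to two accepted iterates is essential.

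Set $w^0=x^0$. The MFISTA oracle can be written as
$$\bar x^k=x^k+\frac{w^k-x^k}{t_k},\qquad z^{k+1}=(\bar x^k)^+,\qquad w^{k+1}=x^k+t_k(z^{k+1}-x^k).$$

**Proposition 5.4.** With this oracle, every realization of the augmented method satisfies $h(x^N)-h^*\le2LR^2/(N+1)^2$.

*Proof.* By [3, Lemma 2.3], every point $q$ satisfies
$$h(z^{k+1})\le h(q)+\tfrac12\|q-\bar x^k\|^2-\tfrac12\|q-z^{k+1}\|^2.$$
Take $q=x^k+(x^*-x^k)/t_k$. Convexity and (G) give
$$t_k^2\big(h(x^{k+1})-h^*\big)+\tfrac12\|w^{k+1}-x^*\|^2\le(t_k^2-t_k)\big(h(x^k)-h^*\big)+\tfrac12\|w^k-x^*\|^2.$$
This telescopes, because $t_0=1$ and $t_k^2-t_k=t_{k-1}^2$. Finally, $t_{N-1}\ge(N+1)/2$. ∎

## 6 Conclusions and Limitations

**Conclusions.** The rate preservation of [1] does not extend to all oracles that carry state. Under greedy selection, two-point momentum oracles have optimal worst-case exponent $3/2$ rather than $2$, with a uniform matching upper bound when $\gamma\ge16L$. The loss comes from the monotonicity that selection imposes, so no sampler can remove it. Storing the rejected proposal does remove it.

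**Limitations.** The lower bound assumes step size $1/L$ and coefficients in $[0,1]$. The hard function depends on the horizon, and we do not prove an asymptotic lower bound for one fixed function. The constants are very large, so the results do not predict behavior at practical horizons.

The matching upper bound is proved only for Algorithm 1. The heuristics of [7], and FISTA under (G) without resets, may be slower still.

## Appendix A: Proofs for Sections 3 and 4

*Proof of Lemma 3.1.* (1) The function $F$ is $\Lambda^{-1}$-strongly convex. The conjugate of $h$ is $F^*+\frac12\|\cdot\|^2$, which is therefore $(\Lambda+1)$-smooth. Hence $h$ is $(\Lambda+1)^{-1}$-strongly convex. It is $1$-smooth because it is an envelope.

The piece $i=0$ shows that $F\ge0$, and $F(0)=0$. For $u=0$, every piece is at most $s^2/(2\Lambda)$. So $F(x^0)\le\Lambda$.

(2) On $\mathcal K$, strong convexity gives $\|x\|\le\sqrt{2\Lambda(\Lambda+1)}\le1.42\Lambda$. An active index $i$ minimizes $|s-i\ell|$ among the integers of its parity, so $|s-i\ell|\le\ell$. The gradient of piece $i$ is $(i\ell/\Lambda,\pm2b)$. Every subgradient of $S$ on $\mathcal K$ thus has norm at most $2.84+\ell/\Lambda+2b$. This is below $3$ for large $m$.

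(3) In zone $i$, every $j\ne i$ satisfies
$$\frac{(s-j\ell)^2-(s-i\ell)^2}{2\Lambda}\ge\frac{\ell mV}{4\Lambda}=1.25\cdot10^{10}m>1604\,b^2m^2\ge4bH.$$
So on the strip, only piece $i$ is active in zone $i$. The quadratic term adds $u/\Lambda\in[0,4010b/m]\subseteq[0,b]$ to the second component. The three bounds follow. ∎

*Proof of Lemma 4.2.* The points $x^1,\dots,x^J$ lie in the strip, by (3).

*Step 1: little momentum is discarded.* By (7), $a_1\le V+3$ and $a_k\le V+3J\le2V$. For $1\le k<J$, (7) also gives $(1-\beta_k)V\le a_k-a_{k+1}+3$. Summing,
$$\sum_{k=1}^{J-1}(1-\beta_k)\le\frac{3J}V<\frac12.$$
Hence every product of coefficients $\beta_k$ over distinct indices in this range is at least $1/2$.

Next, $s_{J-1}-s_1>(J-2)V>4\ell$. So the iterates with indices in $[2,J-2]$ cross a whole even zone and the odd zone that follows it. Each zone has length $199.5mV$ and contains at least $99m$ consecutive iterates. The gap between the two zones has length $mV/2$ and contains at most $m$ iterates.

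The second component of (6) reads
$$v_{k+1}=\beta_kv_k+\varphi_{k+1}-\rho_{k+1}+\nu_{k+1}.\tag{8}$$
The three forces have the following properties.

- We have $|\varphi_k|\le3b$. Also, $\varphi_k\le-b$ if $x^k$ is in an even zone, and $\varphi_k\ge b$ if it is in an odd zone.
- We have $0\le\rho_k\le B$, and $\rho_k=0$ if $u_k<W$.
- We have $\nu_k\le0$ if $u_k>0$, and $\nu_k\ge0$ if $u_k<H$.

*Step 2: the even zone brings the vertical motion to rest.* Suppose that $u_k>0$ at the first $72m$ iterates in the even zone. At each of them, $v_k\le\beta_{k-1}v_{k-1}-b$.

If $v_k\ge0$ at the $30m$-th of these iterates, backward induction gives $v_{k-1}\ge v_k+b$ at that iterate and all earlier ones. The first $30m$ increments then sum to at least $15bm(30m-1)>H$, which is impossible in the strip.

So $v_k<0$ at that iterate. By Step 1, the increment $j$ steps later is at most $-bj/2$. The next $42m$ increments then sum to at most $-441bm^2<-H$, which is again impossible.

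Thus $u_k=0$ at one of the first $72m$ iterates, and there $v_k\le0$. If the next iterate is in the zone and $u_{k+1}>0$, then (8) gives $v_{k+1}\le-b$, a contradiction. So the iterates stay on the bottom edge. At the last index $k_1$ in the even zone,
$$u_{k_1}=v_{k_1}=0.$$

*Step 3: the odd zone builds up vertical speed.* We always have $v_{k+1}\le\max\{v_k,0\}+3b$. This follows from (8) if $u_{k+1}>0$, and from $v_{k+1}\le0$ if $u_{k+1}=0$. Hence
$$v_{k_1+j}\le3bj.\tag{9}$$

Let $k_2$ be the first index after $k_1$ with $u_{k_2}\ge W$, and set $k_2=\infty$ if there is none. For $j\le16m$, (9) gives $u_{k_1+j}\le b(384m^2+24m)<W$. So $k_2>k_1+16m$.

For $k_1\le k<k_2-1$, (8) gives $v_{k+1}\ge\beta_kv_k+\varphi_{k+1}$. In particular, $v_{k_1+m}\ge-3bm$. The indices $k_1+m+j$ with $1\le j\le98m$ lie in the odd zone. For those that precede $k_2$, Step 1 gives
$$v_{k_1+m+j}\ge-3bm+bj/2.\tag{10}$$

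If $k_2>k_1+47m$, the increments (10) with $6m<j\le46m$ sum to at least $b(40m)^2/4=W$. This contradicts the definition of $k_2$. Therefore
$$k_1+16m<k_2\le k_1+47m,$$
and (10) gives $v_{k_2-1}\ge2bm=8B$.

*Step 4: the ramp is climbed in at most two steps.* Suppose that both $u_{k_2}<H$ and $u_{k_2+1}<H$. Two applications of (8) give
$$v_{k_2+1}\ge\beta_{k_2}\beta_{k_2-1}v_{k_2-1}-2B\ge2B.$$
Then $u_{k_2+1}\ge W+2B=H$, a contradiction.

So $\max\{u-W,0\}$ rises from $0$ to $2B$ in at most two steps. For some $k\in\{k_2-1,k_2\}$, it rises by at least $B$ from $x^k$ to $x^{k+1}$. In this step $v_{k+1}>0$, and $v_{k+1}=O(\sqrt m)$ by (9). Since $S$ is $3$-Lipschitz on $\mathcal K$,
$$F(x^{k+1})-F(x^k)\ge B^2-6V-O(\sqrt m).$$
The function $F$ has a subgradient of norm at most $B+3$ at $x^{k+1}$. By (4),
$$h(x^{k+1})-h(x^k)\ge F(x^{k+1})-F(x^k)-\tfrac12(B+3)^2\ge95000m-O(\sqrt m).$$
Both differences are positive for large $m$. Finally, $x^k$ and $x^{k+1}$ lie in the odd zone, so $1\le k\le J-2$. ∎

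## Appendix B: Proofs for Section 5.2

*Proof of Lemma 5.3.* Set $A_0=0$ and $A_{j+1}=t_j^2$. By (1),
$$A_{j+1}-A_j=t_j,\qquad(j+2)/2\le t_j\le j+1.$$
In particular, $A_j\ge j$ and $\lambda/4\le A_\tau\le\lambda$.

Let $g_j\in\partial F(x_{j+1})$ be the gradient used in the step from $x_j$ to $x_{j+1}$. Put $w_0=x_0$ and $w_{j+1}=x_j+t_j(x_{j+1}-x_j)$. Then $w_{j+1}=w_j-t_jg_j$.

Let $p$ be any vector, and let $\Phi$ equal $F-\langle p,\cdot\rangle$ up to a constant. The subgradient inequality at $x_{j+1}$ gives, for every point $q$,
$$A_{j+1}\Phi(x_{j+1})-A_j\Phi(x_j)-t_j\Phi(q)\le t_j\langle g_j-p,\ w_{j+1}-q\rangle.\tag{11}$$

*A fixed comparison point.* Take $p=0$ and sum (11) with $q$ fixed. This gives
$$A_j\big(F(x_j)-F(q)\big)+\tfrac12\|w_j-q\|^2\le\tfrac12\|x_0-q\|^2.$$
With $q=x^*$, we obtain the distance bound in part 1, because $x_j$ is a convex combination of $w_0,\dots,w_j$.

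Minimizing over $q$ gives $F(x_j)\le F_{A_j}(x_0)$ for $j\ge1$. By (2) and the Fenchel–Young inequality, $\big(F(x_0)-F_a(x_0)\big)/a$ is nonincreasing in $a$. Hence
$$F(x_j)\le F(x_0)-\frac{A_j}\lambda P(x_0)\qquad(j\le\tau).$$
This proves part 2 and the bound on $F$ in part 1.

*A moving comparison point.* Now take
$$p=\nabla F_\lambda(x_0),\qquad\Phi=F+F^*(p)-\langle p,\cdot\rangle.$$
Then $\Phi\ge0$ and $\Phi(x_0-\lambda p)=0$. By (2),
$$P(x)\le\Phi(x)+\tfrac\lambda2\|p\|^2,\qquad\text{with equality at }x=x_0.\tag{12}$$

Let $q_j=x_0-A_jp$. For $j\le\tau$, convexity gives $\Phi(q_j)\le(1-A_j/\lambda)\Phi(x_0)$. The vectors $\zeta_j=w_j-q_j$ satisfy $\zeta_0=0$ and $\zeta_{j+1}=\zeta_j-t_j(g_j-p)$. With $q=q_{j+1}$, the right-hand side of (11) therefore equals
$$\tfrac12\big(\|\zeta_j\|^2-\|\zeta_{j+1}\|^2-t_j^2\|g_j-p\|^2\big).$$
Sum (11), and use $\sum_{i<j}t_i=A_j$ and $\sum_{i<j}t_iA_{i+1}\ge A_j^2/2$. For $1\le j\le\tau$, we obtain
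$$\delta_j:=\Phi(x_0)-\Phi(x_j)\ \ge\ \frac12\sum_{i<j}\frac{t_i^2}{A_j}\|g_i-p\|^2+\frac{A_j}{2\lambda}\Phi(x_0).\tag{13}$$
By (12), $P(x_j)\le P(x_0)-\delta_j$. This completes part 1.

*A failed test.* Unrolling the recursion gives
$$x_{j+1}-x_j=-\sum_{i\le j}\omega_ig_i,\qquad\omega_i:=\prod_{l=i+1}^j\bar\beta_l.$$
Since $\bar\beta_l\le(t_l-1)/t_l=t_{l-1}^2/t_l^2$, we have $\omega_i\le t_i^2/A_{j+1}$. Applying (13) at $j+1$,
$$F(x_j)-F(x_{j+1})=\delta_{j+1}-\delta_j+\sum_{i\le j}\omega_i\langle p,g_i\rangle\ \ge\ -\delta_j+\frac12\sum_{i\le j}\omega_i\big(\|p\|^2+\|g_i\|^2\big).\tag{14}$$
On the other hand, the failed test and (4), with $g_{j-1}\in\partial F(x_j)$, give
$$F(x_j)-F(x_{j+1})<\tfrac58\|g_{j-1}\|^2.\tag{15}$$

We need two bounds on $\Omega_j:=\sum_{i\le j}\omega_i$.

- For $j\ge2$, we have $t_{j-1}\ge1.6$ and $t_j\le t_{j-1}+5/8$. So $\omega_{j-1}=\bar\beta_j\ge1/4$, and $\Omega_j\ge5/4$.
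- We have $\Omega_j\ge t_j/3\ge j/6$. Indeed, $\Omega_0=1$ and $\Omega_j=1+\bar\beta_j\Omega_{j-1}$, so by induction
$$t_j\Omega_j\ge t_j+\tfrac13(t_{j-1}^2-t_{j-1})=t_j+\tfrac13(t_j^2-t_j-t_{j-1})\ge\tfrac13t_j^2.$$

Combining (14), (15) and $\omega_{j-1}\ge1/4$ gives
$$\tfrac12\Omega_j\|p\|^2\le\delta_j+\tfrac12\|g_{j-1}\|^2.$$
By (13), $\|g_{j-1}-p\|^2\le2\delta_j$. Young's inequality then gives $\|g_{j-1}\|^2\le\frac98\|p\|^2+18\delta_j$. Therefore
$$10\,\delta_j\ge\tfrac12\big(\Omega_j-\tfrac98\big)\|p\|^2\ge\frac{\Omega_j}{20}\|p\|^2\ge\frac j{120}\|p\|^2.$$
Inequality (13) also gives $\Phi(x_0)\le2\lambda\delta_j/j$. By (12), $P(x_0)\le602\lambda\delta_j/j$, which proves part 3. ∎

*Proof of Theorem 5.2.* The oracle and (G) guarantee
$$h(x^{k+1})\le h(z^{k+1})\le h(x^k)-\tfrac18\|\nabla h(x^k)\|^2.\tag{16}$$
Once an iterate is optimal, the bounds are trivial, so we consider only earlier iterations. In these, $x^{k+1}\ne z^{k+1}$ implies that an exploration step satisfying (E) was selected.

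*Step 1: runs and the potential.* A *run* is a maximal sequence of consecutive momentum steps made with counters $0,1,2,\dots$. Every run starts at an oracle output, hence in $\operatorname{dom}F$. It ends by reaching the cap, by a failed test, by an exploration step, or with the epoch.

Call the iterations outside runs *exceptional*. These are the exploration steps and the gradient steps made with counter $-1$. Each epoch is partitioned into *blocks*, namely runs and single exceptional iterations.

Let $G_k:=F(x^k)$ if $k\ge1$ and $x^k=z^k$, and let $G_k:=h(x^k)$ otherwise. In an epoch with cap $\tau$ and $\lambda=\tau^2$, put
$$P_k:=G_k-F_\lambda(x^k),\qquad p_k:=\nabla F_\lambda(x^k).$$
By (2),
$$P_k\ge F_1(x^k)-F_\lambda(x^k)\ge\tfrac{\lambda-1}2\|p_k\|^2.\tag{17}$$

Let $\theta:=\min\{1,\gamma\}$. By (E) or (3), an exceptional step $d$ satisfies $G_{k+1}\le G_k-\theta\|d\|^2/2$. Convexity of $F_\lambda$ and (17) give
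$$P_{k+1}\le P_k+\frac{\|p_k\|^2}{2\theta}\le\Big(1+\frac1{\theta(\lambda-1)}\Big)P_k.\tag{18}$$

By Lemma 5.3, neither $G$ nor $P$ increases across a run. So $G$ does not increase across any block. Runs and gradient steps do not increase the distance to $x^*$. Hence $\|x^k-x^*\|\le D$ for all $k$, where $D$ is $R$ plus the total length of the selected exploration steps. Steps 3 and 4 show that $D$ is finite.

Let $\sigma_e$ be the value of $P_k/(\lambda-1)$ at the start of epoch $e$. At that time, convexity of $F_\lambda$ and (17) give
$$h(x^k)-h^*\le G_k-h^*\le(\lambda-1)\sigma_e+D\sqrt{2\sigma_e}.\tag{19}$$

By (2), $F_\lambda(x)$ is convex in $\lambda$. Since $G_k\ge F_1(x^k)$, the ratio $\big(G_k-F_\lambda(x^k)\big)/(\lambda-1)$ is nonincreasing in $\lambda>1$. If $P_{\rm end}$ denotes the potential at the end of epoch $e$, it follows that
$$\sigma_{e+1}\le P_{\rm end}/(\lambda-1).$$

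*Step 2: quiet epochs.* Call an epoch *quiet* if it has $M\le\theta\tau/2$ exceptional iterations. In a quiet epoch, the factors in (18) have product at most $\exp\big(\tau/(2(\tau^2-1))\big)<2$.

At most $(M+1)\tau+M\le2\lambda$ iterations lie outside the runs that reach the cap or end in a failed test. One of two cases therefore holds.

*Case A: runs ending in a failed test occupy at least $3997\lambda$ iterations.* Lemma 5.3(3) gives
$$\sigma_{e+1}\le2\exp(-3997/602)\,\sigma_e\le\sigma_e/64.$$

*Case B: at least $\tau$ runs reach the cap.* Each starts with potential at least $P_{\rm end}/2$. By Lemma 5.3(2), each lowers $G$ by at least $P_{\rm end}/8$. Comparing the total decrease with (19) gives
$$\sigma_{e+1}\le\frac{8\sigma_e}\tau+\frac{16D\sqrt{\sigma_e}}{\tau^3}.$$

Set $\alpha_e:=2^{6e}\sigma_e/D^2$. For a quiet epoch with $e\ge10$, the two cases yield
$$\alpha_{e+1}\le\max\big\{\alpha_e,\ \tfrac12\alpha_e+1024\sqrt{\alpha_e}\big\}\le\max\{\alpha_e,\ 2048^2\}.\tag{20}$$

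If $\alpha_e$ is bounded, then (19) bounds the error at the start of epoch $e$ by $O(D^22^{-3e})$. That epoch ends before iteration $6000\cdot4^e$, and $h(x^k)$ is nonincreasing. Hence
$$h(x^N)-h^*=O(D^2N^{-3/2}),$$
with a constant that depends only on $\sup_e\alpha_e$.

*Step 3: proof of part 1.* By convexity, an exploration step of length $d$ that satisfies (E) obeys
$$\tfrac\gamma2d^2<h(x^k)-h(y^{k+1})\le d\,\|\nabla h(x^k)\|,\qquad\text{so}\qquad d<\frac{2\|\nabla h(x^k)\|}\gamma.\tag{21}$$
For $\gamma\ge16$, its decrease is less than $\|\nabla h(x^k)\|^2/8$. By (16), it is never selected.

Thus $D=R$, only iteration $0$ is exceptional, and every epoch is quiet. At the start of each epoch, $P_k\le h(x^0)-h^*\le R^2/2$. So $\alpha_1,\dots,\alpha_{10}$ are bounded by an absolute constant, and (20) bounds all later values.

*Step 4: proof of part 2.* Let $\rho$ bound the density of the sampled length $\hat t^k$. Let $E_k$ be the event $\hat t^k\le2\|\nabla h(x^k)\|/\gamma$. By (21), an exploration step can be selected only on $E_k$. By (16), $\sum_k\|\nabla h(x^k)\|^2\le4R^2$ surely. Hence
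$$\mathbb E\sum_k\hat t^k\,\mathbf 1_{E_k}\le\frac{2\rho}{\gamma^2}\,\mathbb E\sum_k\|\nabla h(x^k)\|^2<\infty,$$
so $D<\infty$ almost surely. Square summability also gives
$$\sum_{k<N}\mathbb P(E_k\mid\text{past})\le\frac{2\rho}\gamma\sum_{k<N}\|\nabla h(x^k)\|=o(\sqrt N).$$

We apply Lévy's extension of the Borel–Cantelli lemmas [16, Theorem 12.15]. Almost surely, the count $\sum_{k<N}\mathbf 1_{E_k}$ stays bounded if the sum of conditional probabilities converges, and is asymptotic to that sum otherwise. So the count is $o(\sqrt N)$.

Every exceptional iteration other than $k=0$ is an exploration step or directly follows one. Epoch $e$ therefore contains $o(2^e)$ exceptional iterations, and all but finitely many epochs are quiet. By (20), $\sup_e\alpha_e<\infty$ almost surely, and Step 2 completes the proof. ∎
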